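# Learning Representational Disparities at Any Width and with Correlated Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ravishankar, Shah and Neill learn corrections to a human decision with $L1$-penalized ReLU nodes, trained to equalize a downstream outcome between two groups. Their main theorem gives convergence to an interpretable global optimum for one node, no non-sensitive attributes, an unbiased outcome process and a vanishing penalty. We prove convergence with none of these restrictions. Provided the decision moves the outcome in a consistent direction, suitably initialized gradient descent with vanishing noise converges almost surely to a single node that reads only the sensitive attribute. The descent uses a one-sided form of the loss with the same minimizers. Below an explicit penalty level the limit removes the disparity exactly. It is globally optimal under the original distributional assumptions, and also under a condition with a sharp constant that needs no independence. For unrestricted data the global optimum is NP-hard to compute, but one-hot encoding the sensitive attribute reduces it to a problem in two variables.

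## 1 Introduction

Algorithmic advice helps a human decision-maker only if it can be understood and acted on. Ravishankar, Shah and Neill [17] learn such advice by adding a few ReLU nodes to a model of the observed decision. These nodes, called *representational disparities*, are trained to equalize a later outcome between two groups. In their running example, an agency decides whether to issue a housing voucher, and the outcome is whether the applicant finds housing.

Their main theorem [17, Theorem 4.1] says that gradient descent reaches a global optimum that cancels the agency's bias. It concerns one node, applicants described only by their group, and the limit of a vanishing penalty. With more nodes, more attributes or a penalty of fixed size, they describe the optimum in special cases and leave convergence open. All of their theorems assume that the other attributes are independent of the group and that the outcome process is unbiased.

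This paper treats the general model. We make four contributions:

1. *Convergence:* At any width, with correlated attributes and a biased outcome process, gradient descent ends with one node and two nonzero weights. Below an explicit penalty level, the disparity after $n$ steps is $O(1/n)$.
2. *Optimality:* This node is globally optimal among networks of all widths, under the distributional assumptions of [17] or under a condition that needs no independence.
3. *Complexity:* Global optimality for all data is NP-hard to achieve. One extra input makes the problem tractable and makes the limit interpretable from every initialization.
4. *Initialization:* For a small penalty, a small random start suffices, with failure probability exponentially small in the width.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in Appendix A.

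## 2 Related Work

The closest work is [17]. From it we take the model and the use of the AM–GM inequality to bound the cost of a node. Group-specific thresholds are known to be optimal for decisions under parity constraints [6]. Di Gennaro et al. [9] study minimal interpretable updates to a classifier, including how to allocate a budget of label changes. The papers [6, 9] identify good decision rules, whereas we ask which weights training produces.

Nonconvex penalties are known to give sparse ReLU networks [14, 16]. For instance, the minimizers in [14] have at most one node per sample. We use the monotonicity of the fairness objective to obtain one node with one input, and we show that training reaches it.

For nonsmooth losses, general theory gives stability and approach to stationary points [4, 8, 12]. Under regularity conditions it also gives avoidance of saddles [3, 7], building on Pemantle [15]. It does not identify the limit or show that it is globally optimal. Our Lemmas A.1, A.5 and A.6 adapt those methods, with direct proofs. We also use the balance between layers and the resulting preservation of signs [5, 11], the decoupling of nodes at small initialization [13], and the self-concordance of the logistic function [2].

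## 3 Model

**Notation and Data**

There is a binary sensitive attribute $S$, a vector $X\in\mathbb R^d$ of other attributes, a binary decision $H$ and a binary outcome $Y$. The distribution has finite support, as a training set does. Write $z=(s,x,1)$, let $o_z$ be the logit of the observed decision, and put
$$c_z=\Pr(X=x\mid S=s)\,\big[\Pr(Y=1\mid z,H=1)-\Pr(Y=1\mid z,H=0)\big].$$
Let $\mathcal Z_s$ be the set of inputs in group $s$ with $c_z\ne0$. The logits $o_z$ are arbitrary, so they may come from a deep network.

**Architecture and Objectives**

Each of the $k$ disparity nodes has parameters $\theta_i=(w_i,u_i)$, where $u_i\in\mathbb R^{d+2}$ includes the bias. The desired decision has probability $\sigma(o_z+f_\theta(z))$, where $\sigma$ is the sigmoid and $f_\theta(z)=\sum_i w_i(u_i\cdot z)_+$. The signed disparity $\Pr(Y=1\mid S=0)-\Pr(Y=1\mid S=1)$ is
$$G(\theta)=\text{const}+\sum_{z\in\mathcal Z_0}c_z\sigma(o_z+f_\theta(z))-\sum_{z\in\mathcal Z_1}c_z\sigma(o_z+f_\theta(z)).$$
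The loss of [17] is $a|G|+b\|\theta\|_1$. With $\lambda=b/a>0$, define
$$L=|G|+\lambda\|\theta\|_1,\qquad L^+=G_++\lambda\|\theta\|_1 .$$
These have the same minimum and the same minimizers when $G(0)>0$. Indeed, if $G(\theta)<0$, shrinking $\theta$ until $G=0$ lowers both.

**Training**

Put
$$q_z=(2s-1)c_z\sigma'(o_z+f_\theta(z)),\qquad g_i=\sum_zq_z\chi_{iz}z,\qquad h_i=g_i\cdot u_i=\sum_zq_z(u_i\cdot z)_+ .$$
Backpropagation on $L^+$ returns a vector $\gamma$ with
$$\gamma_{w_i}=-\rho h_i+\lambda\operatorname{sgn}w_i,\qquad \gamma_{u_i}=-\rho w_ig_i+\lambda\operatorname{sgn}u_i .\tag{1}$$
Here $\chi_{iz}$ and $\rho$ are the slopes of $(\cdot)_+$ at $u_i\cdot z$ and at $G$. At zero we allow any slope in $[0,1]$ and any sign in $[-1,1]$. Let $\mathcal D(\theta)$ be the set of all such $\gamma$, and call $\theta$ *stationary* if $0\in\mathcal D(\theta)$.

Gradient descent starts from $\theta_{n_0}=\theta^0$ and iterates
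$$\theta_{n+1}=\theta_n-\eta_n(\gamma_n+\nu_n\xi_n),\qquad \eta_n=\eta/n,\quad \nu_n=\nu n^{-1/4}.\tag{2}$$
The $\xi_n$ are independent, with independent coordinates uniform on $[-1,1]$. The vector $\gamma_n\in\mathcal D(\theta_n)$ is chosen before $\xi_n$ is drawn. The constants $\eta,\nu>0$ are arbitrary, and a large $n_0$ means a small first step.

## 4 Theoretical Results

Theorem 4.1 of [17] makes six assumptions:

- (A1) The observed decision process and the outcome process are fixed.
- (A2) $X$ is independent of $S$.
- (A3) The outcome process does not depend on $S$.
- (A4) $d=0$.
- (A5) $k=1$.
- (A6) $b\approx0$.

We keep (A1) and replace the others by the following, which hold automatically in the setting of that theorem:

- (B1) $X\in[0,1]^d$.
- (B2) The sets $\mathcal Z_0,\mathcal Z_1$ are nonempty, and all nonzero $c_z$ have the same sign.
- (B3) No attribute in $X$ vanishes on all of $\mathcal Z_0$.

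Assumption (B1) covers the binarized data used in [17]. Assumption (B2) says, in the example, that a voucher hurts nobody's chance of finding housing. Assumption (B3) excludes, for instance, a second copy of $S$.

Let $G_0=G(0)\neq0$. Relabelling $Y$ changes the signs of $G_0$ and $c_z$. Relabelling $H$ changes the signs of $c_z$, $o_z$ and $w_i$. We therefore take $G_0>0$ and $c_z\ge0$ throughout.

Raising the logits of group 1 by $P$, or lowering those of group 0 by $N$, reduces $G$ by
$$\phi_1(P)=\sum_{\mathcal Z_1}c_z[\sigma(o_z+P)-\sigma(o_z)],\qquad \phi_0(N)=\sum_{\mathcal Z_0}c_z[\sigma(o_z)-\sigma(o_z-N)].$$
Let $t_s$ solve $\phi_s(t_s)=G_0$, with $t_s=\infty$ if there is no solution. Let $\kappa_1=1.2564\ldots$ and $\kappa_2=2.4375\ldots$ be the positive roots of $e^t=1+2t$ and of $2e^{-t/4}=1+e^{-t}$. For $t_1<\infty$, put
$$\bar\lambda=\begin{cases}G_0/(2\sqrt{t_1}),&t_1\le\kappa_1,\\ G_0/(e^{t_1}-1),&t_1>\kappa_1.\end{cases}$$

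Global optimality will follow from either of two conditions:

- (C1) Assumptions (A2) and (A3) hold, and $o_{(1,x,1)}-o_{(0,x,1)}$ is a constant $\delta$.
- (C2) $t_1\le\min(t_0,\kappa_2)$.

Condition (C1) is the setting of all three theorems of [17], and it gives $t_0=t_1=-\delta$. Condition (C2) says that helping group 1 is the smaller of the two interventions, and multiplies its odds by at most $e^{\kappa_2}\approx11.4$.

**Theorem 4.1.** *Assume (A1) and (B1)–(B3), and let $k$, $d$ and $\lambda$ be arbitrary. Suppose that $L^+(\theta^0)<G_0$ and that $w_i\ge\|u_i\|_2$ for all $i$ at $\theta^0$. If $k=1$, the latter may be weakened to $w_1>0$. For all sufficiently large $n_0$, the following hold almost surely.*

*(a) The iterates (2) converge to a network with exactly one nonzero node. It has $w_i=u_{iS}=\sqrt t$ for some $0<t\le t_1$. Every other weight and bias is $O(1/n)$.*

*(b) If $t_1<\infty$ and $\lambda<\bar\lambda$, then $t=t_1$ and $|G(\theta_n)|=O(1/n)$. The limit minimizes $L$ among all networks with $f_\theta\ge0$.*

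*(c) If in addition (C1) or (C2) holds, the limit minimizes $L$ among all networks of all widths.*

*Without noise ($\nu=0$), the node may be split into $j\le k$ identical copies with weights $\sqrt{t/j}$. Parts (b) and (c) then hold for $\lambda<\bar\lambda/\sqrt k$, with optimality after merging the copies.*

Under (C1) the limit has $w_i=u_{iS}=\sqrt{|\delta|}$, the optimum found in [17]. Part (c) thus proves convergence in the setting of their Theorem 4.2, with an explicit penalty level in place of (A6). In the housing example, the agency is told to multiply the odds of a voucher by $e^{t_1}$ for the disadvantaged group. Correlated attributes drop out, however good they are as proxies.

The proof rests on one comparison. Per unit of $L1$ norm, no node raises group 1 more, or group 0 less, than the node that reads only $S$. This determines every stationary point with nonnegative output weights. Splitting the node into copies is unstable, and the noise breaks the tie.

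The next theorem supplies the optimality claims. Define
$$\ell(P,N)=\big(G_0-\phi_1(P)-\phi_0(N)\big)_++2\lambda\big(\sqrt P+\sqrt N\big),\qquad P,N\ge0 .$$

**Theorem 4.2.** *Assume (A1), (B1) and (B2).*

*(a) At every width, $\min L\ge\min\ell$. Two nodes that ignore $X$ achieve $L\le\sqrt2\min\ell$.*

*(b) Assume (C1) or (C2). Then $\min L=2\lambda\sqrt{t_1}$ for $\lambda\le\bar\lambda$. If also $t_1\le\kappa_1$, then $\theta=0$ is the only minimizer for $\lambda>\bar\lambda$.*

*(c) In (b), neither $\kappa_1$ nor $\kappa_2$ can be increased, and $t_1\le t_0$ cannot be dropped from (C2).*

Under (C1) or (C2), the optimum is therefore all or nothing for odds ratios up to $e^{\kappa_1}\approx3.51$. The factor $\sqrt2$ arises because a node spends two input weights to compute $1-S$. The following condition removes this asymmetry:

- (OH) One attribute equals $1-S$, and no other attribute vanishes on all of $\mathcal Z_1$.

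**Theorem 4.3.** *Assume (A1) and (B1)–(B3).*

*(a) Under (OH), $\min L=\min\ell$ for all $k\ge2$. From every starting point, for every $\lambda$ and all sufficiently large $n_0$, the iterates (2) converge almost surely. The limit has at most two nonzero nodes, each reading one group indicator, and computes $Ps-N(1-s)$ for some $P,N\ge0$.*

*(b) Without (OH), for each fixed $k\ge1$, computing $\min L$ to inverse-polynomial additive error is NP-hard. This holds with binary attributes, $Y=H$, and polynomially bounded logits and $1/\lambda$.*

Under (OH), a grid search over $(\sqrt P,\sqrt N)\in[0,1/(2\lambda)]^2$ solves the problem in (b) in polynomial time. The two groups also become interchangeable, by negating the output weights. Hence Theorem 4.1(c) applies to one of them whenever $\min(t_0,t_1)\le\kappa_2$.

The last theorem covers random starts and the two-sided loss. Let $\Phi_i(\theta)=w_i\sum_zq_z(0)(u_i\cdot z)_+$ be the first-order reduction in disparity due to node $i$. Let $\mathcal D^\pm$ be defined by (1) with $\rho=\operatorname{sgn}G$, which is backpropagation on $L$.

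**Theorem 4.4.** *Assume (A1) and (B1)–(B3).*

*(a) Let $\bar\theta$ satisfy $w_i\ge\|u_i\|_2$ for all $i$, and $\Phi_i(\bar\theta)>0$ for some $i$. There is $\epsilon_0>0$ such that, whenever $0<\epsilon\le\epsilon_0$ and $\lambda\le\epsilon_0\epsilon$, the conclusions of Theorem 4.1 hold for $\theta^0=\epsilon\bar\theta$.*

*(b) Assume (C1) or (OH), and let $\theta^0$ be as in Theorem 4.1 with $L(\theta^0)<G_0$. Every solution of $\dot\theta\in-\mathcal D^\pm(\theta)$ on $[0,\infty)$ from $\theta^0$ converges. Its limit is as described in the noiseless case of Theorem 4.1.*

The inequality $\Phi_i>0$ holds near $(w_i,u_i)=(2,e_S)$, where $e_S$ is the unit vector of the input $S$. Suppose the nodes are drawn independently from a positive density on the cone $w\ge\|u\|_2$. Then (a) applies with probability $1-(1-p)^k$, for some $p>0$ independent of $k$. Part (b) includes the gradient flow along the limiting subdifferential studied in [18].

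## 5 Examples

**The Synthetic Population of [17]**

In [17, Appendix B.1.1], $S$ and $X$ are independent fair bits. The decision rates are $0.6$ and $0.3$, and the decision raises the outcome probability by $0.5$ or $0.4$ according to $X$. So $G_0=0.135$, $t_1=\ln3.5<\kappa_1$ and $\bar\lambda\approx0.0603$. With $b=1-a$, the optimum jumps from no correction to full correction at $a=1/(1+\bar\lambda)\approx0.943$.

**A Condition on the Starting Point Is Needed**

The proof of Lemma A.4 shows that, for either loss and small steps, a node with $\|\theta_i\|_2\le\lambda$ tends to zero. The initialization region of [17, Theorem 4.1] contains such points for every $b>0$, so that theorem must be read as a statement about $b\to0$. Our hypothesis covers each point of that region whose loss is below $L(0)$. For small $b$ this includes any given point with $G=0$, which is the set examined in their proof.

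**A Sign Condition Is Needed**

Let $X\sim\text{Bernoulli}(\frac12+\epsilon)$ be independent of $S$, and let $o_z=-s$. Let $Y=H$ if $X=1$ and $Y=1-H$ otherwise. For $f=yx$,
$$G=(\tfrac12+\epsilon)J(y)-(\tfrac12-\epsilon)J(0),\qquad J(y)=\sigma(y)-\sigma(y-1).$$
Since $J'(0)\ne0$, parity is reached with $\|\theta\|_1=O(\sqrt\epsilon)$, although $2\sqrt{|\delta|}=2$. Thus [17, Theorem 4.2] also needs an assumption such as (B2).

## 6 Conclusion

The interpretability of learned representational disparities does not depend on independent attributes, an unbiased outcome process or a narrow network. It follows from the monotone effect of the decision together with the $L1$ penalty. Global optimality needs a further condition, unless $\mathrm P=\mathrm{NP}$.

Three questions remain. We treat the two-sided loss only in continuous time. Our $O(1/n)$ rates are asymptotic and do not bound the initial phase. Finally, under (C1) with $|\delta|>\kappa_1$ and $\lambda>\bar\lambda$, we determine the minimum only within a factor $\sqrt2$.

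## Appendix A. Proofs

Unmarked norms are Euclidean, and $c,C$ denote positive constants. Put $m_s=\sum_{\mathcal Z_s}|q_z|\in(0,\frac14]$. By (B1) and (B2), $|h_i|\le\|u_i\|_1/4$.

Since $|\sigma''|\le\sigma'$, the function $\log\phi_s'$ is 1-Lipschitz. Hence, for an interval $I$,
$$\int_I\phi_s'\le(e^{|I|}-1)\phi_s'(y)\ \text{ if } y\in I,\qquad \int_I\phi_s'\ge(1-e^{-|I|})\phi_s'(y)\ \text{ if $y$ is an endpoint}.\tag{3}$$
The first bound uses $(e^x-1)+(e^{x'}-1)\le e^{x+x'}-1$ for $x,x'\ge0$.

We use three standard facts.

**(F1)** Along an absolutely continuous path, at almost every time, $\frac{d}{d\tau}L^+=\langle\gamma,\dot\theta\rangle$ for all $\gamma\in\mathcal D(\theta)$. The choices at kinks do not matter, because an absolutely continuous function has derivative zero almost everywhere on its zero set. The same holds for $L$ and $\mathcal D^\pm$.

**(F2)** $L^+$ has finitely many stationary values. The stationary set is definable in the real exponential field, which is o-minimal [19]. It is therefore a finite union of connected $C^1$ manifolds [10], and $L^+$ is constant on each by (F1).

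**(F3)** Let a set-valued field be locally bounded, with closed graph and convex values. On a compact time interval, any bounded sequence of its Euler polygons, with mesh and velocity errors tending to zero, has a subsequence converging uniformly to a solution of the differential inclusion [1]. This applies to $-\mathcal D$, whose values are convex because $\rho\ge0$.

### Proof of Theorem 4.1

**Lemma A.1.** *For $\beta_1<\beta_2$ there is $n_1$ such that no run of (2) has $L^+(\theta_n)\le\beta_1$ and $L^+(\theta_{n'})\ge\beta_2$ with $n_1\le n<n'$. For fixed $\theta^0$ and large $n_0$, all runs stay in one compact set. The accumulation points of each run are stationary and form a connected set.*

*Proof.* By (F2) we may raise $\beta_1$ slightly so that it is not a stationary value. Suppose crossings occur with $n\to\infty$. Start each at its last iterate with $L^+\le\beta_1$ before $\beta_2$ is reached. Along a subsequence these points converge to some $\theta$ with $L^+(\theta)=\beta_1$.

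By local boundedness, each crossing takes total step length at least some $2\tau>0$. So (F3) gives a solution $y$ of $\dot y\in-\mathcal D(y)$ from $\theta$ with $L^+(y(\tau))\ge\beta_1$. But (F1) gives $L^+(y(\tau))=\beta_1-\int_0^\tau\|\dot y\|^2$. The integral is positive because $\theta$ is not stationary, a contradiction.

Since $L^+$ is coercive, the first claim gives boundedness and the convergence of $L^+(\theta_n)$. By (F3), from each accumulation point starts a solution consisting of accumulation points. On it $L^+$ is constant, so its starting point is stationary. Connectedness follows because the steps tend to zero. ∎

Call a stationary point *simple* if each nonzero node is $(r,re_S)$ or, under (OH), $(-r,re_{1-S})$ for some $r>0$.

**Lemma A.2.** *Every stationary point has $\rho>0$ and $G\ge0$. It is simple if all $w_i\ge0$, or if (OH) holds. At a simple point, nodes of the same sign are equal. There are only countably many simple points.*

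*Proof.* If $\rho=0$, then (1) gives $\theta=0$, where $\rho=1$. So $\rho>0$, and hence $G\geq 0$. Multiplying the two stationarity equations by $w_i$ and $u_i$ gives
$$\rho w_ih_i=\lambda|w_i|=\lambda\|u_i\|_1 .$$
In particular, $w_i=0$ implies $u_i=0$.

Suppose $\rho w_i>0$. Then $h_i>0$, and the $S$-coordinate of (1) gives $\rho w_ig_{iS}\le\lambda$. Hence
$$0\ge\|u_i\|_1g_{iS}-h_i=\sum_{\mathcal Z_1}q_z\chi_{iz}\big(\|u_i\|_1-u_i\cdot z\big)+\sum_{\mathcal Z_0}|q_z|(u_i\cdot z)_+ .\tag{4}$$
Every term on the right is nonnegative, so every term vanishes. As $h_i>0$, some $z\in\mathcal Z_1$ has $u_i\cdot z>0$. For this $z$ we have $u_i\cdot z=\|u_i\|_1$, which forces $u_i\ge0$. Then $u_i\cdot z=0$ on $\mathcal Z_0$, and (B3) gives $u_i=|w_i|e_S$. If $\rho w_i<0$ and (OH) holds, exchanging the groups gives $u_i=|w_i|e_{1-S}$.

At a simple point, $\rho|w_i|m_1=\lambda$ for positive nodes and $\rho|w_i|m_0=\lambda$ for negative nodes. So there are $j_1$ positive nodes of a common size $r_1$ and $j_0$ negative nodes of a common size $r_0$, with
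$$\rho\,r_s\,\phi_s'(j_sr_s^2)=\lambda\qquad\text{whenever }j_s>0.\tag{5}$$

Fix $j_0$ and $j_1$. If $G>0$, then $\rho=1$, and the left side of (5) is a nonconstant analytic function of $r_s$. So the solutions are isolated. If $G=0$ and only one sign occurs, monotonicity determines $r_s$.

Otherwise $(r_1,r_0)$ lies on the connected analytic arc $\phi_1(j_1r_1^2)+\phi_0(j_0r_0^2)=G_0$ in $(0,\infty)^2$. By (5) it is a critical point of $j_1r_1+j_0r_0$ on that arc. Such points are isolated unless the arc lies in a line $j_1r_1+j_0r_0=\text{const}$. In that case the equation of the arc holds on the whole line, by analyticity. Going to infinity gives $\phi_1(\infty)+\phi_0(\infty)=G_0$, which contradicts strict monotonicity. ∎

**Lemma A.3.** *If $D_n,D_{n+1}\ge0$ and $D_{n+1}^2\le D_n^2-c\eta_nD_n+C\eta_n^2$, then $D_{n+1}\le\max(D_n-c\eta_n/4,\,K\eta_n)$, where $K=K(c,C)$. If the hypothesis holds for all large $n$, then $D_n=O(1/n)$.*

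*Proof.* The first bound in the maximum holds when $D_n\ge2C\eta_n/c$, and the second holds otherwise. Since $\sum\eta_n=\infty$, we have $D_n\le K\eta_{n-1}$ for arbitrarily large $n$. This persists by induction once $K(\eta_{n-1}-\eta_n)\le c\eta_n/4$. ∎

**Lemma A.4.** *For large $n_0$, a node that starts with $w_i\ge\|u_i\|$ either tends to zero or has $w_i>0$ forever.*

*Proof.* If $\|\theta_i\|\le\lambda$, then
$$\langle\theta_i,\gamma_i\rangle=\lambda\|\theta_i\|_1-2\rho w_ih_i\ge\tfrac\lambda2\|\theta_i\|_1 .$$
For $\nu_n\le\lambda/4$, Lemma A.3 therefore applies to $\|\theta_i\|$. So a node that enters this ball stays in it and tends to zero.

Suppose instead that $\|\theta_i\|>\lambda$ at all times, and put $Q=w_i^2-\|u_i\|^2$. The terms $\rho w_ih_i$ cancel in the update of $Q$. Also
$$|w_i|-\|u_i\|_1\le |w_i|-\|u_i\|=\frac{Q}{|w_i|+\|u_i\|}.$$
Therefore
$$Q_{n+1}\ge\Big(1-\frac{2\lambda\eta_n}{|w_i|+\|u_i\|}\Big)Q_n-C(\eta_n^2+\eta_n\nu_n).$$
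For large $n_0$ the factor lies in $[0,1]$ and the errors sum to at most $\lambda^2/2$. Then $Q_n\ge-\lambda^2/2$, so $2w_i^2=Q_n+\|\theta_i\|^2>\lambda^2/2$. Steps shorter than $\lambda$ cannot change the sign of $w_i$. ∎

**Lemma A.5.** *Let a run converge to a simple point $\theta^*$ with multiplier $\rho^*$. The coordinates that vanish at $\theta^*$ are $O(1/n)$. If $\rho^*<1$, then also $G(\theta_n)=O(1/n)$.*

*Proof.* Write $\theta=(y,v)$, where $v$ collects those coordinates. For a node that is positive at $\theta^*$, write $u_i=u_{iS}e_S+v_i$. Near $\theta^*$ its activation is $u_{iS}+v_i\cdot z$ on $\mathcal Z_1$ and $(v_i\cdot z)_+$ on $\mathcal Z_0$. Put
$$\psi_i(v_i)=\sum_{\mathcal Z_1}|q_z^*|\,v_i\cdot z-\sum_{\mathcal Z_0}|q_z^*|(v_i\cdot z)_+ .$$
Then $\psi_i(v_i)\le m_1^*\|v_i\|_1$. As in (4), equality forces $v_i\ge0$ and $v_i\cdot z=0$ on $\mathcal Z_0$, hence $v_i=0$.

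For negative nodes, define $\psi_i$ with the groups exchanged. Let $\Psi(v)=\sum_i|w_i^*|\psi_i(v_i)$, summed over the nonzero nodes of $\theta^*$. By (5), homogeneity and compactness,
$$\rho^*\Psi(v)\le(\lambda-c)\|v\|_1\qquad\text{for some }c\in(0,\lambda).\tag{6}$$

Let $\tilde G(y)=G(y,0)$, which is smooth near $y^*$. Stationarity gives $\rho^*\nabla\tilde G(y^*)=-\lambda\operatorname{sgn}y^*$. Nodes that vanish at $\theta^*$ contribute $O(\|v\|^2)$ to $f_\theta$ and to $w_ih_i$. So, as $\theta\to\theta^*$, uniformly over $\gamma\in\mathcal D(\theta)$,
$$\begin{aligned}G&=\tilde G-\Psi+o(\|v\|),\\ -\langle v,\gamma_v\rangle&=\rho\Psi-\lambda\|v\|_1+o(\|v\|),\\ \gamma_y&=(\rho-\rho^*)\nabla\tilde G(y^*)+o(1).\end{aligned}$$

If $\rho^*=1$, let $V=\frac12\|v\|^2$. Since $\rho\Psi\le\Psi_+$, (6) gives $\langle\nabla V,\gamma\rangle\ge c'\sqrt V$ near $\theta^*$.

If $\rho^*<1$, then $G(\theta^*)=0$. Let
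$$V=\tfrac12\|v\|^2+\frac{\tilde G^2}{2\|\nabla\tilde G(y^*)\|^2}.$$
The three expansions give
$$-\langle\nabla V,\gamma\rangle=-(\rho-\rho^*)G+\rho^*\Psi-\lambda\|v\|_1+o(\sqrt V).$$
Here $(\rho-\rho^*)G\ge\min(\rho^*,1-\rho^*)|G|$, and $|G|+\|v\|$ is comparable to $\sqrt V$. So again $\langle\nabla V,\gamma\rangle\ge c'\sqrt V$.

In both cases $V$ is smooth and $\|\nabla V\|=O(\sqrt V)$. Since $\nu_n\to0$, Taylor's formula shows that Lemma A.3 applies to $\sqrt{V(\theta_n)}$. ∎

**Lemma A.6.** *If $\nu>0$, then almost surely the run does not converge to a simple point with two nonzero nodes of the same sign.*

*Proof.* Fix $i\ne i'$, and let $\mathcal E$ be the event of convergence to a simple point where both nodes are positive. The negative case is symmetric. Let $\mathcal F_n$ be the history up to the choice of $\gamma_n$. At step $n$, put
$$\Delta_n=(w_i+u_{iS})-(w_{i'}+u_{i'S}),\qquad \mu_n=\rho_n m_1(\theta_n)\in[0,\tfrac14].$$
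On $\mathcal E$ we have $\Delta_n\to0$. For large $n$, Lemma A.5 gives $g_{iS}=m_1$ and $h_i=m_1u_{iS}+O(1/n)$, and likewise for $i'$. The penalty terms cancel, so
$$\Delta_{n+1}=(1+\eta_n\mu_n)\Delta_n+\zeta_n+O(n^{-2}).$$
Here $\zeta_n$ is $\eta\nu n^{-5/4}$ times a signed sum of four coordinates of $\xi_n$.

Let $\Pi_{n,p}=\prod_{l=n}^p(1+\eta_l\mu_l)\ge1$. On the whole probability space, define
$$Z_n=\Delta_n+\sum_{p\ge n}\zeta_p/\Pi_{n,p}.$$
Dividing the recursion at step $p$ by $\Pi_{n,p}$ and summing shows that $Z_n=O(1/n)$ on $\mathcal E$.

The series is a martingale, since $\Pi_{n,p}$ is $\mathcal F_p$-measurable. Moreover, $\Pi_{n,p}\le e^{\eta/2}$ for $p\le2n$. Orthogonality of the increments and the Azuma–Hoeffding inequality give, with deterministic constants,
$$\mathbb E[Z_n^2\mid\mathcal F_n]\ge\Delta_n^2+cn^{-3/2},\qquad \mathbb E[Z_n^4\mid\mathcal F_n]\le C(\Delta_n^2+n^{-3/2})^2 .$$
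By the Paley–Zygmund inequality, $\Pr(|Z_n|\ge c'n^{-3/4}\mid\mathcal F_n)\ge p_0>0$.

Let $\mathcal E_M$ be the event that $|Z_n|<c'n^{-3/4}$ for all $n\ge M$. Then $\Pr(\mathcal E_M\mid\mathcal F_n)\le1-p_0$ for $n\ge M$. Lévy's zero–one law gives $\Pr(\mathcal E_M)=0$. Finally, $\mathcal E\subseteq\bigcup_M\mathcal E_M$. ∎

*Completion of the proof.* By Lemma A.1, for large $n_0$ the run stays in a compact set $\{L^+\le\beta\}$ with $\beta<G_0$. By Lemma A.4, its accumulation points have all $w_i\ge0$. For $k=1$ this needs only $w_1>0$ initially, since the compact set misses $\{w_1=0\}$ and the steps are small.

By Lemmas A.1 and A.2, the accumulation set is connected and countable, so it is one simple point. This point is nonzero because $\beta<G_0$. It consists of $j\ge1$ copies of a node with weights $\sqrt{t/j}$, and $t\le t_1$ because $G\ge0$. Lemmas A.5 and A.6 complete (a).

For (b), we have $\lambda\sqrt j<\bar\lambda$ both with and without noise. Suppose $t<t_1$. Then $\rho^*=1$, and (5) reads $\lambda\sqrt j=\sqrt t\,\phi_1'(t)$. Since the limit has loss below $G_0$, (3) gives
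$$2t\,\phi_1'(t)=2\lambda\sqrt{jt}<\phi_1(t)\le(e^t-1)\phi_1'(t).$$
Thus $t_1>t>\kappa_1>1$. Using (3) on $[0,t_1]$, we get
$$\lambda\sqrt j>\phi_1'(t)\ge G_0/(e^{t_1}-1)=\bar\lambda,$$
a contradiction. So $t=t_1$.

Also $\sqrt{t_1}\,\phi_1'(t_1)\ge G_0\sqrt{t_1}/(e^{t_1}-1)\ge\bar\lambda$. By (5), $\rho^*<1$, and Lemma A.5 gives the rate. The optimality claims in (b) and (c) are proved next. ∎

### Proof of Theorem 4.2

**(a)** Given $\theta$, let $P$ and $N$ be the sums of $|w_i|\|u_i\|_1$ over the positive and the negative nodes, and let $r=\sqrt P+\sqrt N$. By (B1), $-N\le f_\theta\le P$. By (B2), the AM–GM inequality and subadditivity of the square root,
$$G(\theta)\ge\Gamma:=G_0-\phi_1(P)-\phi_0(N),\qquad \|\theta\|_1\ge2r.\tag{7}$$
So $L\ge\ell(P,N)$.

Conversely, one node computes $Ps$ at cost $2\sqrt P$. Another, using $S$ and the bias, computes $-N(1-s)$ at cost $2\sqrt{2N}$. A minimizer of $\ell$ has $\Gamma\ge0$, so these two nodes give $L\le\sqrt2\min\ell$.

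**(b)** Put $t=t_1$, $R=\sqrt t$ and $E(r)=1-e^{-r^2}$. We claim that, for $r<R$,
$$\Gamma\ge G_0\,\frac{e^{t-r^2}-1}{e^t-1}=G_0\,\frac{E(R)-E(r)}{E(R)}.\tag{8}$$

*Under (C1).* Here $\phi_0(N)=\int_{t-N}^t\phi_1'$, so $\Gamma=\int_P^{t-N}\phi_1'$. Let $y=t-P-N\ge t-r^2>0$. Applying (3) at the points $P$ and $t-N$ gives
$$G_0-\Gamma\le\frac{(e^P-1)+(e^N-1)}{1-e^{-y}}\,\Gamma\le\frac{e^{t-y}-1}{1-e^{-y}}\,\Gamma .$$
This rearranges to $\Gamma\ge G_0(e^y-1)/(e^t-1)$, which implies (8).

*Under (C2).* For $0\le x\le t$, applying (3) at $x$ to $[0,x]$ and $[x,t]$ gives
$$\phi_s(x)\le\phi_s(t)\,\frac{1-e^{-x}}{1-e^{-t}}.\tag{9}$$
Since $\phi_s(t)\le G_0$ for both groups, it suffices to show that $e^{-P}+e^{-N}\ge1+e^{-r^2}$.

Write $\sqrt P,\sqrt N$ as $r/2\pm y$. Then
$$e^{-P}+e^{-N}=2e^{-r^2/4-y^2}\cosh(ry).$$
The logarithm of this is concave in $y^2$, because $\tanh(x)/x$ decreases for $x>0$. Its minimum over $|y|\le r/2$ is therefore attained at $y=0$ or $|y|=r/2$. The values there are $2e^{-r^2/4}$ and $1+e^{-r^2}$. The second is the smaller when $r^2\le\kappa_2$. This proves (8).

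Next let $\mu=\min(E(R)/R,\,E'(R))$. We show that $E(R)-E(r)\ge\mu(R-r)$, using that $E'$ is unimodal. If $E'(r)\ge\mu$, then $E'\ge\mu$ on $[r,R]$. Otherwise $E'\le\mu$ on $[0,r]$, so $E(r)\le\mu r$, while $E(R)\ge\mu R$. Moreover,
$$\frac{G_0\,\mu}{E(R)}=\min\Big(\frac{G_0}{R},\ \frac{2RG_0}{e^t-1}\Big)\ge2\bar\lambda .$$
With (7) and (8), every network therefore satisfies
$$L\ge2\bar\lambda(R-r)_++2\lambda r.\tag{10}$$

For $\lambda\le\bar\lambda$ the right side is at least $2\lambda R$, the loss of the node $(R,Re_S)$. For $t\le\kappa_1$ and $\lambda>\bar\lambda$, it exceeds $2\bar\lambda R=G_0$ unless $r=0$. If $r=0$, then $f_\theta=0$, and $\theta=0$ is the unique best choice. This proves (b) and Theorem 4.1(c).

If $f_\theta\ge0$, then (7) remains true with $N$ replaced by $0$. In that case (9) gives (8) without (C1) or (C2). So (10) holds, which completes Theorem 4.1(b).

**(c)** If $t_0<t_1$ and $1-S$ is an attribute, one node achieves loss $2\lambda\sqrt{t_0}<2\lambda\sqrt{t_1}$.

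For the constants, fix $t>0$ and take the single attribute $X=1-S$. Give group 1 the logit $K$ and group 0 the logit $-K$. Let
$$\Pr(Y=1\mid s,h)=\tfrac12h+\tfrac12(1-s)\big[\sigma(K+t)-\sigma(-K)\big].$$
Then $\phi_0=\phi_1$ and $t_0=t_1=t$. As $K\to\infty$, $\phi_s(x)/G_0\to(1-e^{-x})/(1-e^{-t})$. Take $K$ large.

If $t>\kappa_2$, then $2\phi_1(t/4)>G_0$. So two nodes with $P=N<t/4$ reach parity at cost below $2\sqrt t$.

If $t>\kappa_1$, take $\lambda=G_0/(2\sqrt t)$, so that the zero network and the full correction both have loss $G_0$. The function $(1-e^{-x})/\sqrt x$ decreases strictly for $x\ge\kappa_1$. Hence the partial correction $\kappa_1s$ has loss below $G_0$. ∎

### Proof of Theorem 4.3

**(a)** Under (OH), the function $-N(1-s)$ costs only $2\sqrt N$, so the lower bound of Theorem 4.2(a) is attained. By Lemma A.2, all stationary points are simple and there are countably many. Lemma A.1 then gives convergence. Lemma A.6 leaves at most one node of each sign.

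**(b)** We reduce from Clique. Take a graph with $d$ vertices and $m$ edges, and a target size $K$ with $2\le K<d$ and $\binom K2\le m$. Set
$$W=m+1,\qquad M=dW+m+\tbinom K2+1,\qquad \epsilon=\frac1{10d^2},\qquad \sqrt T=\frac{10M}\epsilon,\qquad \lambda=\frac1{8M\sqrt T}.$$
Let $Y=H$. Each group has $M$ people, as follows.

| Group | $x$ | Number of people | Logit |
|---|---|---|---|
| 0 | all ones | $W$ | $(1-\epsilon)T$ |
| 0 | $0$ | $M-W$ | $3T$ |
| 1 | $e_j$, for each vertex $j$ | $W$ | $(\frac1{d-K}+\epsilon)T$ |
| 1 | $e_j+e_l$, for each edge $jl$ | $1$ | $\epsilon T$ |
| 1 | $0$ | $\binom K2+1$ | $-3T$ |

Assumptions (B1)–(B3) hold. The quantity $MG$ is the expected number of rejections in group 1 minus that in group 0. Note that $e^{-\epsilon T}\le1/(\epsilon T)=\epsilon/(100M^2)$.

*Suppose there is a $K$-clique.* Use one node with $w=-\sqrt T$ and input weight $\sqrt T/(d-K)$ on each vertex outside the clique. All corrected logits have absolute value at least $\epsilon T$. The negative ones belong to the first row, the last row, and the $m-\binom K2$ edges not inside the clique. These account for $W$ people in each group. Hence
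$$L\le2e^{-\epsilon T}+2\lambda\sqrt T\le\frac{1+\epsilon/10}{4M}.$$

*Suppose there is no $K$-clique.* We show that $L\ge(1+\epsilon/3)/(4M)$ at every width. This is immediate if $\|\theta\|_1>2\sqrt{(1+\epsilon)T}$. Otherwise
$$\sum_i|w_i|\|u_i\|_1\le(1+\epsilon)T,$$
so $|f_\theta|\le2T$. It suffices to prove that $G\ge1/M-2e^{-\epsilon T}$.

Mark a person in group 0 if the corrected logit is below $\epsilon T$. Mark a person in group 1 if it is at most $-\epsilon T$. If the bound on $G$ fails, group 1 has no more marked people than group 0.

The last row is marked and the second is not. So the first row is marked, no vertex is marked, and at least $\binom K2$ edges are unmarked. As there is no $K$-clique, the unmarked edges touch at least $K+1$ vertices.

Let $u_i^+$ be the positive part of $u_i$ with its $S$-coordinate set to zero, and let $p=\sum_{w_i<0}|w_i|u_i^+$. Since the first row is marked, $\|p\|_1>(1-2\epsilon)T$. The terms of $\sum_i|w_i|\|u_i\|_1$ not counted in $\|p\|_1$ thus total at most $3\epsilon T$. Using $(u_i\cdot z)_+\ge u_i\cdot z$ for the negative nodes, we obtain
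$$f_\theta(z)\le-p\cdot z+3\epsilon T\qquad\text{for every input }z.$$

Each vertex is unmarked, so $p_j<T/(d-K)+5\epsilon T$. For an unmarked edge, the coordinates of $p$ at its endpoints and at the bias are below $5\epsilon T$. Summing,
$$\|p\|_1\le\Big(\frac{d-K-1}{d-K}+5(d+1)\epsilon\Big)T<(1-2\epsilon)T,$$
a contradiction. The two cases differ by at least $\epsilon/(20M)$, and all parameters are polynomially bounded. ∎

### Proof of Theorem 4.4

**(a)** Consider the system $\dot w_i=h_i$, $\dot u_i=w_ig_i$ with $q_z$ frozen at $q_z(0)$, started at $\bar\theta$. As in (F1), every solution satisfies
$$\dot\Phi_i=\|\dot\theta_i\|^2,\qquad \langle\theta_i,\dot\theta_i\rangle=2\Phi_i .$$
So every $\Phi_i$ is nondecreasing. For a node with $\Phi_i(\bar\theta)>0$, the Cauchy–Schwarz inequality gives $\dot\Phi_i\ge4\Phi_i^2/\|\theta_i\|^2$. Hence $\Phi_i/\|\theta_i\|^2$ is nondecreasing, and $\Phi_i$ grows exponentially. There is thus a time $\tau$ at which $\sum_i\Phi_i\ge2$ for every solution.

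We claim that, for small $\epsilon_0$, for $\epsilon$ and $\lambda$ as in the statement, and for large $n_0$, every run has an iterate with $L^+\le G_0-\epsilon^2$. If not, there are runs with no such iterate along which $\epsilon$, $\lambda/\epsilon$, $\eta_{n_0}$ and $\nu_{n_0}/\epsilon$ all tend to zero.

Since $\|\gamma\|\le C(\|\theta\|+\lambda)$, the rescaled iterates $\theta_n/\epsilon$ stay bounded up to total step length $\tau$. During that time $\rho=1$ and $q_z\to q_z(0)$. By (F3), a subsequence converges to a solution of the frozen system. On bounded sets,
$$L^+(\epsilon\theta)=G_0-\epsilon^2\sum_i\Phi_i(\theta)+O(\epsilon^4+\lambda\epsilon).$$
This gives a contradiction at time $\tau$ and proves the claim.

By Lemma A.1, all later iterates have $L^+<G_0-\epsilon^2/2$ when $n_0$ is large. The proof of Theorem 4.1 now applies.

**(b)** By (F1), $L$ is nonincreasing and $\int_0^\infty\|\dot\theta\|^2<\infty$. So the solution is bounded. Suppose $\theta(\tau_l)\to\theta^*$ with $\tau_l\to\infty$. Then $\theta\to\theta^*$ uniformly on $[\tau_l,\tau_l+1]$, and these intervals contain times at which $\dot\theta\to0$. The graph of $\mathcal D^\pm$ is closed, so $0\in\mathcal D^\pm(\theta^*)$.

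The proof of Lemma A.4 uses only $|\rho|\le1$. In continuous time it gives $\frac{d}{d\tau}\|\theta_i\|^2\le-\lambda\|\theta_i\|$ in the ball of radius $\lambda$, and $\dot Q\ge-2\lambda Q/(|w_i|+\|u_i\|)$ outside it. Hence all $w_i^*\ge0$. For $k=1$, the inequality $L<G_0$ already keeps $w_1$ positive.

As in Lemma A.2, $\rho\ne0$ at $\theta^*$. Suppose $\rho<0$, so that $G(\theta^*)\le0$.

- Under (C1), the inequality $\rho w_ig_{iS}\le0$ forces $u_{iS}\le0$ for all $i$. Then $f_{\theta^*}(1,x,1)\le f_{\theta^*}(0,x,1)$ for all $x$. Since $\delta<0$, this gives $G(\theta^*)>0$.
- Under (OH), the argument at (4) depends only on the sign of $\rho w_i$. It shows that each nonzero node reads only $1-S$. So $G(\theta^*)\ge G_0>0$.

Both cases are contradictions, so $\rho>0$ and $0\in\mathcal D(\theta^*)$. By Lemma A.2, the connected accumulation set is a single simple point, and its loss is below $G_0$. The limit is then identified exactly as in the proof of Theorem 4.1. ∎
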